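# Retraining is Pruning: Certified Unlearning of Feature-Learning Networks Beyond Local Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, the gap between an unlearned and a retrained model has a closed form, and one Newton step removes it. For networks that learn features, existing gap formulas are local, and certified methods rely on added noise, partial retraining, or a mixing time that can be exponential. We show that a wide network trained to equilibrium by noisy gradient descent already contains a retrained network. An explicit randomized rule deletes some of the $N$ neurons and leaves the others unchanged. The resulting subnetwork is within total variation $N^{-c}$ of retraining at the smaller width.

For two-layer networks with a convex loss, this holds for every dataset and every forget set. The rule needs one forward pass, one convex program and linear algebra. Deleting $m$ of $n$ examples at inverse temperature $\beta$ costs a fraction $O(\beta^2m/n)+o(1)$ of the neurons, whatever the input dimension or mixing time. The result extends to deep residual networks with a nondegenerate equilibrium. The fraction that can be kept is a generalized eigenvalue of the trained and retrained leverage geometries, and it is optimal among rules that do not use the regularizer. Gradient-based unlearning can need exponential time on instances where pruning takes polynomial time.

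## 1 Introduction

Machine unlearning asks for a model that behaves as if some training examples had never been seen. Retraining achieves this, so the real question is whether its result can be obtained without repeating the work of learning the features.

Zhao, Mohammadi Amiri and Magdon-Ismail [1] approach the question through the output-space gap to retraining. In linear regression they express this gap through leverage matrices, and a Newton step closes it. Their extension to networks is a local Gauss–Newton approximation, and their experiments show its limits. The predictor has relative error $0.25$–$0.84$ even very close to the retrained weights. It fails when a run started at the trained model reaches another stationary branch. The Newton step gives the largest forget-set gaps in their regime comparison.

This leaves two questions. Which geometry governs the gap once features move? Can an efficient method close it? We answer both for wide networks in the mean-field regime, trained to equilibrium by noisy gradient descent. In this regime, deleting data changes how many neurons carry each feature. Gradient steps must transport neurons from one feature to another, which can be very slow. Pruning changes the counts directly.

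Our contributions are:

1. **Unlearning by pruning.** We give a rule whose output matches the joint law of all retrained weights, with polynomially small error (Theorem 1). It needs no change to training and no stored state. It covers arbitrary forget sets in two-layer networks (Corollary 1) and small constant forget fractions in nondegenerate deep networks (Corollary 2).
2. **A sharp capacity.** The fraction of neurons that can be kept is the reciprocal of the largest factor by which the deletion inflates leverage (Theorems 1 and 2).
3. **A global account of gradient-based methods.** The gap formula of [1] holds exactly, on every stationary branch, once its kernel is replaced by a covariance of neuron outputs (Proposition 1). These methods can also stay far from retraining for an exponentially long time (Proposition 2).

## 2 Related Work

### 2.1 Certified unlearning methods

Newton-type updates with added noise give certificates for convex objectives [2, 3]. Sharding gives exact unlearning by changing the learner and retraining a shard [4]. Ullah et al. [5] couple training runs by rejection sampling and recompute after a rejection.

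For nonconvex models, Langevin unlearning [6] continues noisy descent on the retain set, at a rate set by a log-Sobolev constant that may be exponentially small. Rewinding [7] repeats part of training and adds noise. Noisy fine-tuning [8, 9] obtains its certificate from clipping and injected noise. To our knowledge, no earlier method reproduces the retraining law of a feature-learning network with vanishing error at a cost independent of the mixing time.

### 2.2 Output-space gaps and pruning

Failures of ascent and other local updates are studied in [1, 10, 11]. Pruning has been used as an unlearning heuristic [12, 13], without a distributional guarantee. Fu, He and Tao [14] remove data from posterior samples by an influence-function shift. The identity between sensitivity and covariance behind Proposition 1 is classical [15].

### 2.3 Mean-field networks and sampling

The equilibrium description of wide noisy networks comes from [16, 17, 18]. Gaussian fluctuations of mean-field Gibbs measures go back to [19, 20]. Our Lemma 1 adapts a conditioning argument used in [21].

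Our rounding step uses Qaqish's family of correlated binary variables [22]. Splitting one sample into independent parts is reminiscent of data thinning [23]. The converse is a Le Cam comparison of experiments, in the spirit of lower bounds for sample amplification [24].

## 3 Problem Setup

The training set has $n$ examples. It is split into a retain set $\mathcal D_r$ and a forget set $\mathcal D_f$ of size $m$.

**Networks.** A network of width $N$ is a list of neurons $W=(w_1,\dots,w_N)$. Example $i$ sees a neuron through a vector $\phi(w)_i$ of norm at most $1$ in a separable Hilbert space $E_i$. It sees the network through the $i$-th component of
$$z_W=\frac1N\sum_{j=1}^N\phi(w_j).$$
On $E=\bigoplus_iE_i$ we use $\langle z,z'\rangle=\frac1n\sum_i\langle z_i,z_i'\rangle$, its norm $|z|$, and $|z|_\infty=\max_i|z_i|$.

Each loss $\ell_i$ satisfies $\ell_i(0)=0$ and has derivatives of orders one to three bounded by $1$ on the ball of radius $2$. With the normalization of [1], let
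$$R(z)=\frac1n\sum_{i\in\mathcal D_r}\ell_i(z_i),\qquad F(z)=\frac1n\sum_{i\in\mathcal D_f}\ell_i(z_i),\qquad L=R+F .$$
This covers two families of networks.

- *Two-layer networks.* Here $\phi(w)_i=h(w,x_i)$ is the output of a bounded neuron. All parameters in $w$ are trained, and $h$ may itself be a deep subnetwork. Squared loss and cross-entropy are convex in $z$.
- *Deep residual networks.* Each block maps $x$ to $x+\frac1N\sum_jh(w_{lj},x)$, where $h$ and its $x$-derivatives are uniformly bounded. A neuron is the tuple of $j$-th units of all blocks. The vector $\phi(w)_i$ lists these units as functions in a weighted Sobolev space of high order. The losses are smooth but not convex in $z$.

Rescaling to meet the unit bounds multiplies $\beta$ below by a constant. For deep networks this constant depends on the depth and the stream dimension, but not on $N$ or $n$.

**The gold standard.** Noisy gradient descent with weight decay $\lambda$ and inverse temperature $\beta\ge1$ is
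$$dw_j=-\big[N\nabla_{w_j}L(z_W)+\lambda w_j\big]\,dt+\sqrt{2/\beta}\;dB_j. \tag{1}$$
Its equilibrium law is
$$\pi_N^L(dW)\propto e^{-\beta NL(z_W)}\,\nu^{\otimes N}(dW),$$
where $\nu=\mathcal N(0,I/(\beta\lambda))$. We allow any nonatomic probability measure $\nu$. The trained network has law $\pi_N^L$, and retraining at width $N'$ gives $\pi_{N'}^R$.

We measure error in total variation. A bound on it controls the outputs on all inputs, and also every attack that has access to the weights.

**Stability.** For a finite signed measure $\sigma$, write $z_\sigma=\int\phi\,d\sigma$. The infinite-width network minimizes the free energy
$$\mathcal A_L(\sigma)=\beta L(z_\sigma)+\mathrm{KL}(\sigma\|\nu)$$
over probability measures. A minimizer $\mu$ exists because entropy sublevel sets are weakly compact. With $z^\star=z_\mu$, it satisfies $\mu\propto e^{-\beta\langle\nabla L(z^\star),\phi\rangle}\nu$. Consequently
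$$\mathcal A_L(\sigma)-\mathcal A_L(\mu)=\mathrm{KL}(\sigma\|\mu)+D_L(z_\sigma),$$
where $D_L(z)=\beta[L(z)-L(z^\star)-\langle\nabla L(z^\star),z-z^\star\rangle]$. Define $\mu_r$, $z_r^\star$ and $D_R$ in the same way from $R$.

For $\kappa\in(0,1]$, we call $L$ **$\kappa$-stable** if
$$\mathcal A_L(\sigma)-\mathcal A_L(\mu)\ge\kappa\,\mathrm{KL}(\sigma\|\mu)\quad\text{for all }\sigma .$$
This is a quantitative form of having a unique nondegenerate minimizer. **Every convex loss is $1$-stable.** Stability does not imply fast mixing, as Section 5 shows.

## 4 Output-Space Gap Analysis and Pruning

### 4.1 The gap of gradient-based methods

Consider a two-layer network with convex losses, and write $f_\sigma(x)=\int h(w,x)\,d\sigma$. GradDiff, NPO and SimNPO optimize $R+G$, where $G$ is a differentiable function of the forget outputs. A *stationary state* is any solution of
$$\sigma\propto e^{-\beta\langle\nabla(R+G)(z_\sigma),\phi\rangle}\nu .$$
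There may be several.

Fix one, and let $q$ be $n$ times the Euclidean gradient of $G$ at its forget outputs. Let $\bar B_r$ and $\bar B_f$ be the block-diagonal loss Hessians, averaged over the segment from $f_{\mu_r}$ to $f_\sigma$. With $\sigma_t\propto\mu_r^{1-t}\sigma^t$, define
$$\bar C(x,x')=\beta\int_0^1\mathrm{Cov}_{\sigma_t}\big(h(\cdot,x),h(\cdot,x')\big)\,dt,$$
$$K_{af}=\bar C_{af}-\bar C_{ar}\bar B_r\,(nI+\bar C_{rr}\bar B_r)^{-1}\bar C_{rf}.$$
The subscripts $a,r,f$ refer to arbitrary evaluation inputs $X_a$, the retain inputs and the forget inputs.

**Proposition 1 (Global output gap).** *Every stationary state satisfies*
$$f_\sigma(X_a)-f_{\mu_r}(X_a)=-\tfrac1nK_{af}\,q .$$
*For GradDiff, where $G=-\rho F$, let $\delta_f^-$ be the forget-loss gradients at the retrained outputs. Whenever the inverse exists, the gap equals*
$$\tfrac\rho n\,K_{af}\big(I-\tfrac\rho n\bar B_fK_{ff}\big)^{-1}\delta_f^- . \tag{2}$$
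*If the forget activations and the constant function are linearly independent in $L^2(\nu)$, the gap on the forget set vanishes only if $q=0$.*

The proof is in Appendix A.2. Equation (2) has the form found in [1], but it has no remainder and holds on every branch. Its kernel is a covariance of neuron outputs rather than a product of Jacobians. The last claim shows that an active forget term always leaves a gap, so we turn to a different operation.

### 4.2 Closing the gap by pruning

Write $\|\xi\|_\sigma^2=\int(d\xi/d\sigma)^2d\sigma$. On signed measures $\xi$ of total mass zero and finite norm, the Hessians of the two free energies are
$$\mathcal H[\xi]=\|\xi\|_\mu^2+\beta\langle z_\xi,\nabla^2L(z^\star)z_\xi\rangle,\qquad
\mathcal H_r[\xi]=\|\xi\|_{\mu_r}^2+\beta\langle z_\xi,\nabla^2R(z_r^\star)z_\xi\rangle .$$
If $L$ and $R$ are $\kappa$-stable, a second-order expansion gives $\mathcal H\ge\kappa\|\cdot\|_\mu^2$ and $\mathcal H_r\ge\kappa\|\cdot\|_{\mu_r}^2$. Define the **pruning capacity**
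$$p^\star=\inf_{\xi\ne0}\ \mathcal H_r[\xi]/\mathcal H[\xi].$$
The inverses of these Hessians are leverage forms, so $1/p^\star$ is the largest factor by which the deletion inflates leverage. For the parameter Hessians of linear regression, the same ratio equals $1/(1+\lambda_{\max}(K_{ff})/n)$, where $K_{ff}$ is the forget self-leverage of [1].

**Algorithm Prune.** The input is the network $W$, the data, $\beta$, and a target width $N'$. Put $p=N'/N$, $M=N^{c_0}$ and $p_0=p+M^{-1/2}$, where $c_0$ is a small absolute constant. For gates $a\in[0,1]^N$, let $\bar a$ be their mean, and let $z(a)=\sum_ja_j\phi(w_j)/\sum_ja_j$ be the gated network.

1. **Fit the gates.** Over $a\in[0,1]^N$ with $\bar a\ge p$, minimize
$$J_N(a)=\beta\bar a\,R(z(a))+\frac1N\sum_ja_j\Big(\log a_j-1-\beta\langle\nabla L(z_W),\phi(w_j)\rangle\Big)+\frac M2(\bar a-p_0)^2 .$$
2. **Form the covariance.** Let $H_r=N\nabla^2J_N(a)$ and $H=I+\frac\beta N\big(\langle\phi(w_j),\nabla^2L(z_W)\phi(w_k)\rangle\big)_{jk}$. Set
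$$\Sigma=H_r^{-1}(H_r-H)H_r^{-1}. \tag{3}$$
3. **Round.** For $j=1,\dots,N$, draw $s_j\in\{0,1\}$ with success probability
$$a_j+\Sigma_{j,<j}\,\Sigma_{<j,<j}^{-1}\,(s_{<j}-a_{<j}),$$
clipped to $[0,1]$.
4. **Return** the first $N'$ neurons with $s_j=1$.

If some $a_j=1$, or if $\Sigma$ is undefined or not positive definite, set every $s_j=1$. If too few neurons are selected, return any $N'$ of the original neurons.

**Theorem 1 (Pruning reproduces retraining).** *There are absolute constants $c,C>0$ with the following property. Suppose that $L$ and $R$ are $\kappa$-stable and that $p\le(1-\gamma)p^\star$ for some $\gamma\in(0,1)$. If $W\sim\pi_N^L$ and*
$$N\ge\Big(\frac{2\beta\log(3n)}{\kappa\gamma p}\Big)^{C},$$
*then*
$$\mathrm{TV}\big(\mathrm{Law}(\mathrm{Prune}(W)),\ \pi_{N'}^R\big)\le N^{-c}. \tag{4}$$

The proof is in Appendix A.3. Step 1 alone gives the right neuron frequencies, but that is not enough for (4). The trained neurons are correlated, and the gates have errors of order $N^{-1/2}$. Each effect changes the joint likelihood of the kept neurons at constant order. The covariance (3) cancels both. Under it, the network splits into two nearly independent parts: a retrained network and the discarded neurons.

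If training stops within total variation $\epsilon$ of equilibrium, the error in (4) grows by at most $\epsilon$. The output is again close to an equilibrium network, so a fixed sequence of requests can be served in turn, with the errors adding.

### 4.3 Two-layer and deep networks

**Corollary 1 (Two-layer networks).** *Let the losses be convex and let the forget set be arbitrary. For $\delta\in(0,\frac12]$, put*
$$p_1=(1-\delta)\,e^{-12\beta^2m/n},\qquad N'=\lfloor p_1N\rfloor .$$
*If $N\ge(2\beta\log(3n)/(\delta p_1))^C$, then (4) holds and Step 1 is a convex program.*

One forward pass records all the activations that Prune uses. The remaining work is polynomial in the size of that table. The width $N'$ depends on the forget set only through its size.

**Corollary 2 (Deep networks).** *Suppose that $L$ is $\kappa$-stable, with no convexity assumption. Let $0<\delta\le c\kappa/\beta$, $m/n\le c\,\delta\kappa^2/\beta^2$ and $N'=\lfloor(1-\delta)N\rfloor$. If $N\ge(2\beta\log(3n)/(\kappa\delta))^C$, then (4) holds. Step 1 is a convex program with probability at least $1-N^{-c}$.*

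Both corollaries are proved in Appendix A.4. The hypothesis of Corollary 2 concerns only the trained model, and the permitted forget fraction does not shrink with the width.

### 4.4 The capacity is sharp

Prune never uses $\nu$. No rule with this property can keep more neurons, even if it is allowed to modify them.

**Theorem 2 (Converse).** *Fix an instance in which $L$ and $R$ are stable, and let $N'=\lfloor pN\rfloor$.*

*(a) If $p>p^\star$, there are a bounded function $g$ and $\epsilon>0$ such that the following holds for all large $N$. Every randomized map from width $N$ to width $N'$ has total variation error at least $\epsilon$ under one of the two priors $\nu$ and $\nu_N\propto e^{g/\sqrt N}\nu$.*

*(b) If $p>\operatorname{ess\,inf}d\mu/d\mu_r$, every rule that returns a subnetwork has error tending to $1$, even if it knows $\nu$.*

The proof is in Appendix A.5. For $p<p^\star$, Prune succeeds under both priors in (a), so the threshold is exact.

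## 5 A Separation from Gradient-Based Unlearning

Proposition 1 concerns the limit of a gradient-based method. With $G=0$ that limit is correct, but it may be out of reach.

**Proposition 2 (Exponential slowdown).** *For every large integer $\beta$ there is a two-layer instance with a smooth saturating neuron, logistic loss, $n=\beta$, $m=1$ and $p^\star\ge1/6$, such that the following hold for $N\ge\beta^C$, each with probability at least $0.9$.*

- *The retrained output on the forget input is below $1/10$.*
- *Run (1) from the trained network on $R+G_t$, where $G_t$ is any adaptively chosen function of the forget output for which the dynamics are well posed. The output on the forget input stays above $1/5$ up to time $e^{\beta/80}$.*

The proof is in Appendix A.6. The statement covers Langevin fine-tuning, and also GradDiff, NPO and SimNPO with any forget weight and stopping rule. On the same instance, Prune reproduces retraining with width and running time polynomial in $\beta$.

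## 6 Limitations and Discussion

The results concern mean-field scaling and training to equilibrium. They do not cover noiseless or early-stopped training, and reaching equilibrium may itself be slow. They show that this cost need not be paid a second time.

For deep networks, stability is an assumption. Related nondegeneracy conditions are generic for entropic neural ODEs [25], but stability fails when a symmetry produces several minimizers.

The reference model is retrained at the smaller width, and the capacity can be exponentially small in $\beta$ for large forget sets. The exponents $c$ and $C$ are not optimized. We report no experiments, so performance at practical widths remains open.

## 7 Conclusion

For wide feature-learning networks at equilibrium, the leverage geometry of unlearning is the geometry of the neuron population. It gives the exact gap of gradient-based methods, and it determines how much of a trained network can survive a deletion. Up to that capacity, correlated pruning reproduces the full law of retraining without learning any feature again.

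## Appendix A Proofs and Detailed Derivations

### A.1 Auxiliary estimates

We use two standard dimension-free bounds.

**(C1)** A Hilbert-valued martingale that starts at zero and has $N$ increments of norm at most $1$ exceeds $x\sqrt N$ in norm with probability at most $2e^{-x^2/2}$ [26].

**(C2)** Let $\psi_j$ be i.i.d. Hilbert-valued vectors with $|\psi_j|\le2$. Let $\chi:\mathbb R\to[-1,1]$ be $1$-Lipschitz, and let $r\ge1$. With probability at least $1-e^{-x^2}$,
$$\sup_{|\theta|\le r}\Big|\frac1N\sum_j\chi(\langle\theta,\psi_j\rangle)\psi_j-\mathbb E\,\chi(\langle\theta,\psi_1\rangle)\psi_1\Big|\le\frac{C(r+x)}{\sqrt N}.$$
To see this, test against a unit vector and write the product as a difference of squares. Symmetrization and contraction [27] reduce the expectation to that of linear classes. Bounded differences give the tail.

**Lemma 1 (Comparison with independent neurons).** *Let $L$ be $\kappa$-stable. Then $d\pi_N^L/d\mu^{\otimes N}=e^{-ND_L(z_W)}/Z_N$ with $|\log Z_N|\le3\beta^2/\kappa$. Every event $\mathcal E$ satisfies*
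$$\pi_N^L(\mathcal E)\le e^{4\beta^2/\kappa}\,\mu^{\otimes N}(\mathcal E)^{\kappa/3}.$$

*Proof.* The density formula follows from the equation for $\mu$. Under $\mu^{\otimes N}$ we have $\mathbb E|z_W-z^\star|^2\le1/N$, so Jensen's inequality gives $Z_N\ge e^{-\beta/2}$.

Let $Q$ be any law on networks. Let $\sigma$ be the average over $j$ of the conditional laws of $w_j$ given $w_{<j}$. The chain rule and convexity give
$$\mathrm{KL}(Q\|\mu^{\otimes N})\ge N\,\mathbb E_Q\mathrm{KL}(\sigma\|\mu).$$
The vector $e=z_W-z_\sigma$ is an average of martingale differences, so $\mathbb E_Q|e|^2\le1/N$. Put $y=z_\sigma-z^\star$. Smoothness and stability give
$$-D_L(z_W)\le(1-\kappa)\mathrm{KL}(\sigma\|\mu)+\beta|y||e|+\tfrac\beta2|e|^2 .$$
By Pinsker's inequality, $|y|^2\le2\,\mathrm{KL}(\sigma\|\mu)$. Also $\frac32\beta|y||e|\le\frac\kappa4|y|^2+\frac{9\beta^2}{4\kappa}|e|^2$. Hence
$$-(1+\kappa/2)D_L(z_W)\le\mathrm{KL}(\sigma\|\mu)+3\beta^2|e|^2/\kappa .$$
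The Gibbs variational formula now yields $\mathbb E_{\mu^{\otimes N}}e^{-(1+\kappa/2)ND_L}\le e^{3\beta^2/\kappa}$. Hölder's inequality gives the remaining claims. ∎

**Lemma 2 (Trimming).** *Let $R$ be $\kappa$-stable, and let $\epsilon=1-N'/k\in[0,\frac12]$. The law of the first $N'$ neurons under $\pi_k^R$ is within total variation $C\beta^2\epsilon^{1/4}/\kappa$ of $\pi_{N'}^R$.*

*Proof.* Compare $\pi_k^R$ with $\pi_{N'}^R\otimes\mu_r^{\otimes(k-N')}$. Let $y_1$ and $y_2$ be the averages of $\phi-z_r^\star$ over the two groups of neurons. Put $y=(1-\epsilon)y_1+\epsilon y_2$ and $X=N'|y_1|^2+(k-N')|y_2|^2$. Up to a constant, the log-likelihood ratio is
$$\Delta=N'D_R(z_r^\star+y_1)-kD_R(z_r^\star+y).$$
We have $|y_1|\le\sqrt{2X/k}$ and $|y-y_1|\le C\sqrt{\epsilon X/k}$, so $|\Delta|\le C\beta\sqrt\epsilon\,X$. Lemma 1 and (C1) give $\mathbb EX\le C\beta^2/\kappa^2$ under both laws. The sum of the two KL divergences is the difference of the two expectations of $\Delta$. Pinsker's inequality completes the proof. ∎

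### A.2 Proof of Proposition 1

Let $\Delta=f_\sigma-f_{\mu_r}$, and let $h_r(w)$ and $h_f(w)$ be the stacked retain and forget activations. The two stationarity equations give
$$\log\frac{d\sigma}{d\mu_r}=-\frac\beta n\big(h_r^\top\bar B_r\Delta_r+h_f^\top q\big)+\text{const}.$$
Differentiate $f_{\sigma_t}$ in $t$ and integrate over $[0,1]$. This gives
$$\Delta_a=-\tfrac1n\big(\bar C_{ar}\bar B_r\Delta_r+\bar C_{af}q\big).$$
The matrix $nI+\bar C_{rr}\bar B_r$ is invertible, since both factors are positive semidefinite. Solving for $\Delta_r$ and substituting proves the first formula. For GradDiff, $q=-\rho(\delta_f^-+\bar B_f\Delta_f)$ and $\Delta_f=-K_{ff}q/n$, which gives (2).

Finally, integrating the log-density against $\sigma-\mu_r$ gives
$$\mathrm{KL}(\sigma\|\mu_r)+\mathrm{KL}(\mu_r\|\sigma)=-\tfrac\beta n\big(\Delta_r^\top\bar B_r\Delta_r+\Delta_f^\top q\big).$$
If $\Delta_f=0$, the right side is nonpositive, so $\sigma=\mu_r$. Then $h_f^\top q$ is constant, and linear independence forces $q=0$. ∎

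### A.3 Proof of Theorem 1

Let $\Lambda=2\beta\log(3n)/(\kappa\gamma p)$. The constants $C$ below do not depend on $c_0$, which is fixed in Step 7. The exponent in the theorem is then chosen so that $M$ exceeds $\log(nN)$ and each of the finitely many powers of $\Lambda$ that occur.

**Step 1: population gates.** We first show that
$$d\mu_r/d\mu\le1/p^\star, \tag{5}$$
which also gives $p^\star\le1$. Suppose that $d\mu_r/d\mu\ge b$ on a set of positive measure. Since $\nu$ is nonatomic, this set supports an orthonormal sequence of mean-zero functions $g_k\in L^2(\mu_r)$. For $\xi_k=g_k\mu_r$, Bessel's inequality gives $z_{\xi_k}\to0$. Thus $\mathcal H_r[\xi_k]\to1$ and $\liminf\mathcal H[\xi_k]\ge b$, proving (5).

On $\mathbb R\oplus E$, define $\psi=(1,\phi)$ and
$$U(t,z)=\beta L(z),\qquad U_r(t,z)=\beta t\,R(z/t)+\tfrac M2(t-p_0)^2 .$$
On the region $p/2\le t\le2$, $|z|_\infty\le t$, the gradient and Hessian of $U_r$ have norm at most $M^C$. Its Hessian is $M^C$-Lipschitz with respect to $|\cdot|_\infty$, which now includes the first coordinate. The same bounds hold for $U$ on its domain.

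Write $\psi_j=\psi(w_j)$, $\bar u=\frac1N\sum_j\psi_j$ and $\hat u=\frac1N\sum_ja_j\psi_j$. Then
$$J_N(a)=U_r(\hat u)-\langle\nabla U(\bar u),\hat u\rangle+\frac1N\sum_j(a_j\log a_j-a_j).$$
For a function $a\ge0$, let $J(a)$ be the same expression with all empirical averages replaced by integrals against $\mu$. If $a\mu=t\sigma$ with $\sigma$ a probability measure, the equation for $\mu$ gives
$$J(a)=t\big(\mathcal A_R(\sigma)-\mathcal A_R(\mu_r)\big)+\Big[c_1t+t\log t-t+\tfrac M2(t-p_0)^2\Big],$$
where $c_1$ is a constant with $|c_1|\le2\beta$. The bracket is $M$-strongly convex. Its minimizer satisfies $|t^\star-p_0|\le\frac12M^{-1/2}$, so $t^\star\le(1-\gamma/2)p^\star$.

Thus $J$ is minimized by $a^\star=t^\star d\mu_r/d\mu$, and (5) gives $a^\star\le1-\gamma/2$. Put $\bar u^\star=(1,z^\star)$ and $u^\star=t^\star(1,z_r^\star)$. The first-order condition reads
$$a^\star=e^{\langle\theta^\star,\psi\rangle},\qquad\theta^\star=\nabla U(\bar u^\star)-\nabla U_r(u^\star).$$
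For $p/2\le t\le1$, stability and Pinsker's inequality give
$$J(a)-J(a^\star)\ge M^{-C}\Big(\int|a-a^\star|\,d\mu\Big)^2. \tag{6}$$

**Step 2: population curvature.** Let $B=\nabla^2U(\bar u^\star)$ and $B_r=\nabla^2U_r(u^\star)$. For a signed measure $\xi$ of any mass, put $u_\xi=\int\psi\,d\xi$ and
$$\mathcal Q[\xi]=\|\xi\|_\mu^2+\langle u_\xi,Bu_\xi\rangle,\qquad
\mathcal Q_r[\xi]=\|\xi\|_{\mu_r}^2/t^\star+\langle u_\xi,B_ru_\xi\rangle .$$
Decompose $\xi=\xi^\circ+\omega\mu_r$, where $\xi^\circ$ has mass zero. Direct differentiation gives
$$\mathcal Q_r[\xi]=(\mathcal H_r[\xi^\circ]+\omega^2)/t^\star+M\omega^2\ \ge\ \kappa\|\xi\|_{\mu_r}^2/t^\star .$$
By (5), the form $\mathcal Q$ is bounded in absolute value by $(1/p+\beta)\|\cdot\|_{\mu_r}^2$. Therefore
$$\mathcal Q[\xi]\le(1-\tfrac\gamma2)\frac{\mathcal H_r[\xi^\circ]}{t^\star}+\frac{\gamma\kappa}4\|\xi^\circ\|_{\mu_r}^2+\Lambda^C\omega^2\le(1-\tfrac\gamma4)\mathcal Q_r[\xi].$$

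Define $b^\star=a^\star/(1-a^\star)$ and
$$K_1=\int a^\star\,\psi\otimes\psi\,d\mu,\qquad K_2=\int b^\star\,\psi\otimes\psi\,d\mu .$$
The norm parts of $\mathcal Q_r$ and $\mathcal Q_r-\mathcal Q$ are the integrals against $\mu$ of $(d\xi/d\mu)^2/a^\star$ and $(d\xi/d\mu)^2/b^\star$. The two inequalities above thus imply
$$I+K_1^{1/2}B_rK_1^{1/2}\succeq\kappa I,\qquad I+K_2^{1/2}(B_r-B)K_2^{1/2}\succeq\tfrac{\gamma\kappa}4I. \tag{7}$$
We use the push-through identity
$$(I+XK)^{-1}=I-XK^{1/2}(I+K^{1/2}XK^{1/2})^{-1}K^{1/2}.$$
It shows that $I+B_rK_1$ and $I+(B_r-B)K_2$ have inverses of norm at most $M^C$. By block elimination, so does
$$\mathbb M=\begin{pmatrix}B_r-B&I\\ I&-K_2\end{pmatrix}.$$

**Two laws.** Let $P$ be the law of $(W,s)$ under the algorithm. Under the reference law $P_0$, the neurons are i.i.d. from $\mu$. Given the neurons, the $s_j$ are independent Bernoulli variables with means $a_j^\star=a^\star(w_j)$.

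Write $X\prec\epsilon$, or $X=O_\prec(\epsilon)$, if there are absolute constants $C,c'$ such that, **under both $P$ and $P_0$**,
$$\Pr\big(|X|>\tau^C\epsilon\big)\le e^{-\tau}\qquad\text{for all }M\le\tau\le N^{c'}.$$
Operators are measured in operator norm unless stated otherwise. The qualitative assertions in Steps 3–6 hold outside exceptional events of the same probability. The notation absorbs powers of $M$ and union bounds over examples and neurons. By Lemma 1, estimates that involve only $W$ need only be proved under $\mu^{\otimes N}$.

**Step 3: empirical gates.** The optimality conditions give $a_j=a_\theta(w_j)$, where
$$a_\theta=\min\{1,e^{\langle\theta,\psi\rangle}\},\qquad\theta=\nabla U(\bar u)-\nabla U_r(\hat u)+(\zeta,0),$$
and $\zeta\ge0$ is the multiplier for $\bar a\ge p$. If $\zeta>0$, then some $a_j<1$, which forces $\zeta\le M^C$. Hence $|\theta|\le M^C$.

Apply (C2) to $a_\theta$ and to $a_\theta\log a_\theta-a_\theta$. Both are bounded Lipschitz functions of $\langle\theta,\psi\rangle$. It follows that $J_N$ and $J$ differ by $O_\prec(N^{-1/2})$ at both $a_\theta$ and $a^\star$.

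The vector $(a_j^\star)$ is feasible, so optimality and (6) give $|\hat u-u^\star|\prec N^{-1/4}$. Consequently $\zeta=0$ and $|\theta-\theta^\star|\prec N^{-1/4}$. Every $a_j$ is then at most $1-\gamma/4$, and $|\hat u-u^\star|_\infty\prec N^{-1/4}$. Taylor expansion gives
$$\theta-\theta^\star=-B_r(\hat u-u^\star)+O_\prec(N^{-1/2}),\qquad\hat u-u^\star=K_1(\theta-\theta^\star)+O_\prec(N^{-1/2}).$$
Inverting $I+B_rK_1$ improves the estimates to
$$|\theta-\theta^\star|+\max_j|a_j-a_j^\star|+|\hat u-u^\star|_\infty+|\bar u-\bar u^\star|_\infty\prec N^{-1/2}. \tag{8}$$

Put $b_j=a_j/(1-a_j)$. Let $\hat B=\nabla^2U(\bar u)$ and $\hat B_r=\nabla^2U_r(\hat u)$. Let $\hat K_1$ and $\hat K_2$ be the empirical versions of $K_1$ and $K_2$, with weights $a_j$ and $b_j$, and form $\hat{\mathbb M}$ accordingly.

By (8) and (C1), each hatted operator is within $O_\prec(N^{-1/2})$ of its population version. For $\hat K_1$ and $\hat K_2$ this holds in Hilbert–Schmidt norm. Since $\|K^{1/2}-\hat K^{1/2}\|\le\|K-\hat K\|^{1/2}$, the bounds (7) hold for the hatted operators with their right sides halved.

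**Step 4: the precision matrix.** Let $\Phi\xi=\sum_j\xi_j\psi_j$ for $\xi\in\mathbb R^N$. Then
$$H_r=\operatorname{diag}(1/a_j)+\tfrac1N\Phi^*\hat B_r\Phi,\qquad H_r-H=\operatorname{diag}(1/b_j)+\tfrac1N\Phi^*(\hat B_r-\hat B)\Phi .$$
Step 3 gives $H_r\succeq\frac\kappa2I$ and shows that $H_r-H$ is positive definite. So $\Sigma$ is positive definite, and $\|\Sigma\|\prec1$ because $\|H\|\le1+\beta$.

Put $v_j=a_j(1-a_j)$ and $\Sigma_0=\operatorname{diag}(v_j)$. For $x\in\mathbb R^N$, define
$$g(x)=(g_1,g_2)=\frac1N\sum_jx_j\Big(\hat B_r\psi_j,\ \frac{\psi_j}{1-a_j}\Big).$$
We claim the exact identity
$$x^\top(\Sigma^{-1}-\Sigma_0^{-1})x=N\langle g,\hat{\mathbb M}^{-1}g\rangle. \tag{9}$$
Let $\xi=(H_r-H)^{-1}H_rx$, $u=\Phi\xi/N$ and $\vartheta=g_1-(\hat B_r-\hat B)u$. The equation for $\xi$ says that
$$\xi_j=\frac{x_j}{1-a_j}+b_j\langle\psi_j,\vartheta\rangle .$$
Thus $u=g_2+\hat K_2\vartheta$, so $\hat{\mathbb M}(u,\vartheta)=g$. Moreover
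$$x^\top\Sigma^{-1}x=(H_rx)^\top\xi=\sum_jx_j^2/v_j+N\langle g_2,\vartheta\rangle+N\langle g_1,u\rangle .$$
This proves (9). In particular, all entries of $\Sigma^{-1}-\Sigma_0^{-1}$ are $O_\prec(1/N)$.

Sylvester's identity, with Fredholm determinants on the right, gives
$$\det(\Sigma_0\Sigma^{-1})=\frac{\det(I+\hat B_r\hat K_1)^2}{\det(I+(\hat B_r-\hat B)\hat K_2)}.$$
Each determinant on the right has the form $\det(I+\hat X\hat K)=\det(I+XK)\det(I+Y)$, where
$$Y=(I+XK)^{-1}\big[(\hat X-X)\hat K+X(\hat K-K)\big].$$
The Hilbert–Schmidt norm of $Y$ is $O_\prec(N^{-1/2})$, and so is its trace. For the first summand, this follows from $\operatorname{tr}\hat K\prec1$. The trace of the second is a centered average of bounded scalars, up to the error in (8). Since $\log\det(I+Y)=\operatorname{tr}Y+O(\|Y\|_{\rm HS}^2)$, we obtain
$$\log\det(\Sigma_0\Sigma^{-1})=c_2+O_\prec(N^{-1/2}). \tag{10}$$
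Here $c_2$ is deterministic, and $|c_2|\le M^C$ by (7).

**Step 5: the law of the rounding.** For a Gaussian vector with covariance $\Sigma$, let $A_{jk}$ for $k<j$ be the coefficients in the regression of coordinate $j$ on the earlier coordinates. Let $d_j$ be the residual variance. Then
$$\Sigma=(I-A)^{-1}\operatorname{diag}(d_j)\,(I-A)^{-\top}. \tag{11}$$

The inverse of a leading block of $\Sigma$ is a Schur complement of $\Sigma^{-1}$. Each entry of the Schur correction pairs two vectors of norm $O_\prec(N^{-1/2})$ through a matrix of norm at most $\|\Sigma\|$. So this inverse also differs from the corresponding block of $\Sigma_0^{-1}$ by entries of size $O_\prec(1/N)$. Its last row gives
$$1/d_j-1/v_j\prec1/N,\qquad A_{jk}/v_j\prec1/N. \tag{12}$$

From now on let $x=s-a$, and put $y_j=\sum_{k<j}A_{jk}x_k/v_j$. We claim that $\max_j|y_j|\prec N^{-1/2}$. Under $P_0$, this follows from (8), (12) and (C1).

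Under $P$, the coordinates of $(I-A)x$ are bounded martingale differences until the first clipping. Write $y_j=e^\top x$, where $e$ has entries $O_\prec(1/N)$. The coefficients of $y_j$ in terms of these differences are $e^\top+e^\top(I-A)^{-1}A$. By (11) and Cauchy–Schwarz, the $k$-th entry of the second term is at most
$$(e^\top\Sigma e)^{1/2}\Big(\sum_lA_{lk}^2/d_l\Big)^{1/2}\prec1/N .$$
Apply (C1) to the stopped martingale. Clipping requires $|y_j|>1$, so it never occurs, and the claim follows.

Under both laws, the conditional mean of $s_j$ given $W$ and $s_{<j}$ is therefore $a_j^\star+O_\prec(N^{-1/2})$. By truncation and (C1), any predictable Hilbert-valued coefficients with $\max_j|r_j|\prec1$ satisfy
$$\sum_jr_j(s_j-a_j^\star)\prec\sqrt N,\qquad\sum_jr_jx_j\prec\sqrt N. \tag{13}$$

The algorithm gives $s_j$ the conditional probability $a_j^{s_j}(1-a_j)^{1-s_j}(1+y_jx_j)$. Using $x_j^2=v_j+(1-2a_j)x_j$ and (13),
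$$\sum_j\log(1+y_jx_j)=\sum_j\big(y_jx_j-\tfrac12v_jy_j^2\big)+O_\prec(N^{-1/2}).$$
On the other hand, (11) gives $x^\top\Sigma^{-1}x=\sum_j(x_j-v_jy_j)^2/d_j$. With (12) and (13), this yields
$$x^\top(\Sigma^{-1}-\Sigma_0^{-1})x=\sum_j\log\frac{v_j}{d_j}-2\sum_j\big(y_jx_j-\tfrac12v_jy_j^2\big)+O_\prec(N^{-1/2}).$$
Now $g=g(x)\prec N^{-1/2}$ by (13). Combining the last two displays with (9) and (10),
$$\log P(s\mid W)=\sum_j\log\big[a_j^{s_j}(1-a_j)^{1-s_j}\big]-\frac N2\langle g,\mathbb M^{-1}g\rangle+\frac{c_2}2+O_\prec(N^{-1/2}). \tag{14}$$

**Step 6: factorization.** Let $S=\{j:s_j=1\}$, and let $T$ be its complement. Put $u_S=\frac1N\sum_{j\in S}\psi_j$ and $u_T=\bar u-u_S$. By (13), $|u_S-u^\star|_\infty\prec N^{-1/2}$.

Let $\tilde D$ and $\tilde D_r$ be $U$ and $U_r$ minus their affine approximations at $\bar u^\star$ and $u^\star$. Define
$$\Omega(u,\vartheta)=\tilde D_r(u)-\tilde D(u+u_T)+\langle\vartheta-\theta^\star,u\rangle+\frac1N\sum_{j\in T}\log\frac{1-e^{\langle\vartheta,\psi_j\rangle}}{1-a_j^\star}.$$
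**The function $\Omega$ depends only on the discarded neurons.** Lemma 1 and (14) give
$$\log\frac{dP}{dP_0}=-N\tilde D_r(u_S)+N\Big[\Omega(u_S,\theta)-\tfrac12\langle g,\mathbb M^{-1}g\rangle\Big]+c_3+O_\prec(N^{-1/2}), \tag{15}$$
where $c_3$ is deterministic and $|c_3|\le M^C$.

At $(u_S,\theta)$, the gate equation $\theta=\nabla U(\bar u)-\nabla U_r(\hat u)$ gives
$$\nabla_u\Omega=\nabla U_r(u_S)-\nabla U_r(\hat u)=g_1+O_\prec(1/N),\qquad
\nabla_\vartheta\Omega=u_S-\frac1N\sum_{j\in T}b_j\psi_j=g_2 .$$
On the segment from $(u^\star,\theta^\star)$ to $(u_S,\theta)$, we have $\nabla^2\Omega=\mathbb M+O_\prec(N^{-1/2})$. For the lower right block, this uses (13) and the identity $(1-a^\star)\cdot a^\star/(1-a^\star)^2=b^\star$.

Let $\Delta=(u_S-u^\star,\theta-\theta^\star)$ and $g_T=\nabla\Omega(u^\star,\theta^\star)$. Taylor expansion gives
$$g=g_T+\mathbb M\Delta+O_\prec(1/N),$$
$$\Omega(u_S,\theta)=\Omega(u^\star,\theta^\star)+\langle g_T,\Delta\rangle+\tfrac12\langle\Delta,\mathbb M\Delta\rangle+O_\prec(N^{-3/2}).$$
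On substitution into (15), every term containing $\Delta$ cancels. The bracket in (15) equals
$$\Omega(u^\star,\theta^\star)-\tfrac12\langle g_T,\mathbb M^{-1}g_T\rangle+O_\prec(N^{-3/2}).$$
Both main terms depend only on the discarded neurons, and both are $O_\prec(1/N)$.

Finally, let $k=|S|$, and let $z_S$ be the average of $\phi$ over $S$. Direct calculation gives
$$N\tilde D_r(u_S)=kD_R(z_S)+\tfrac{NM}2(k/N-t^\star)^2 .$$
We conclude that
$$\log\frac{dP}{dP_0}=-kD_R(z_S)+\Gamma+O_\prec(N^{-1/2}), \tag{16}$$
where $\Gamma$ is a function of $s$ and the discarded neurons. Moreover $kD_R(z_S)\prec1$ and $\Gamma\prec1$. We set $\Gamma=+\infty$ wherever its formula is undefined.

**Step 7: conclusion.** Take $\tau=M$ in the preceding estimates. For $M_1=M^C$, the event
$$\mathcal E=\{-kD_R(z_S)\le M_1\}\cap\{\Gamma\le M_1\}\cap\{N'\le k\le N'+2NM^{-1/2}\}$$
has $P$-probability at least $1-3e^{-M}$. Define the finite measure
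$$Q=\mathbf 1_{\mathcal E}\,e^{-kD_R(z_S)+\Gamma}P_0 .$$

Next take $\tau=3M_1$ in (16). Fix $c_0$ so small that this choice is allowed and the resulting error is at most $N^{-1/4}$. The exceptional event has probability at most $e^{-3M_1}$ under both $P$ and $P_0$. The density of $Q$ is at most $e^{2M_1}$, so this event has $Q$-mass at most $e^{-M_1}$. Hence
$$\|P-Q\|_1\le CN^{-1/4}.$$

Under $P_0$, given $s$ and the discarded neurons, the kept neurons are i.i.d. from $\mu_r$, because $a^\star\mu=t^\star\mu_r$. Under $Q$, their conditional law is therefore $\pi_k^R$ conditioned on $-kD_R(z_S)\le M_1$. By Lemma 1 and (C1), this conditioning changes $\pi_k^R$ by at most $e^{-M}$ in total variation.

By Lemma 2, keeping only the first $N'$ of these neurons gives $\pi_{N'}^R$ up to a further error of $\Lambda^CM^{-1/8}$. The total error is at most $M^{-1/10}=N^{-c_0/10}$. ∎

### A.4 Proofs of Corollaries 1 and 2

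**Lemma 3 (Effect of a deletion).** *Let $L$ be $\kappa$-stable, and put $\eta=6\beta^2m/(\kappa n)$.*

*(a) If $R$ is $\kappa_r$-stable, then $p^\star\ge e^{-2\eta/\kappa_r}$.*

*(b) If $\beta\eta\le c\kappa$, then $R$ is $(\kappa/2)$-stable.*

*Proof.* Let $\epsilon=\beta m/n$, and let $\mu_r$ be any minimizer of $\mathcal A_R$. Then
$$\tfrac\kappa2\|\mu_r-\mu\|_1^2\le\mathcal A_L(\mu_r)-\mathcal A_L(\mu)\le\beta\big(F(z_r^\star)-F(z^\star)\big)\le\epsilon\|\mu_r-\mu\|_1 .$$
So $|z_r^\star-z^\star|_\infty\le2\epsilon/\kappa$. The exponents defining $\mu$ and $\mu_r$ thus differ by at most $\epsilon+2\beta\epsilon/\kappa\le\eta/2$. It follows that $|\log d\mu_r/d\mu|\le\eta$. Since $|z_\xi|_\infty\le\|\xi\|_{\mu_r}$,
$$|\mathcal H[\xi]-\mathcal H_r[\xi]|\le(e^\eta-1+\eta/2)\|\xi\|_{\mu_r}^2\le(e^{2\eta}-1)\|\xi\|_{\mu_r}^2 .$$
Part (a) follows from $1+(e^{2\eta}-1)/\kappa_r\le e^{2\eta/\kappa_r}$.

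For (b), take a probability measure $\sigma=g\mu_r$, and let $\sigma'\propto g\mu$. We use the variational formula
$$\mathrm{Ent}_\mu(g)=\inf_{t>0}\int\big(g\log(g/t)-g+t\big)\,d\mu .$$
Its integrand is nonnegative, so $\mathrm{KL}(\sigma'\|\mu)\le e^{2\eta}\mathrm{KL}(\sigma\|\mu_r)$. Also
$$z_\sigma-z_r^\star=\int(g-1)(\phi-z^\star)\,d\mu_r,\qquad z_{\sigma'}-z^\star=\frac{\int(g-1)(\phi-z^\star)\,d\mu}{\int g\,d\mu}.$$
These two vectors differ by at most $C\eta\|\sigma-\mu_r\|_1$ in $|\cdot|_\infty$. The integral form of Taylor's remainder therefore gives
$$|D_R(z_\sigma)-D_L(z_{\sigma'})|\le C\beta\eta\|\sigma-\mu_r\|_1^2 .$$
Stability of $L$ and Pinsker's inequality now yield
$$D_R(z_\sigma)\ge-\big[(1-\kappa)e^{2\eta}+C\beta\eta\big]\mathrm{KL}(\sigma\|\mu_r)\ge-(1-\kappa/2)\mathrm{KL}(\sigma\|\mu_r).$$
This proves (b). ∎

*Proof of Corollary 1.* Apply Lemma 3(a) with $\kappa=\kappa_r=1$, and then Theorem 1 with $\gamma=\delta$. The first term of $J_N$ is the perspective of a convex function, and the other terms are convex. ∎

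*Proof of Corollary 2.* Lemma 3 shows that $R$ is $(\kappa/2)$-stable and that $p^\star\ge1-\delta/2$. So Theorem 1 applies with $\gamma=\delta/2$.

For convexity, take a feasible $a$ with positive entries and a vector $\xi\in\mathbb R^N$. Put $y=\frac1N\sum_j\xi_j(\phi(w_j)-z(a))$. Since $a_j\le1$,
$$N\,\xi^\top\nabla^2J_N(a)\,\xi\ge|\xi|^2+\frac{\beta N}{\bar a}\langle y,\nabla^2R(z(a))y\rangle .$$
Here $|y|_\infty^2\le4|\xi|^2/N$ and $|z(a)-z_W|_\infty\le C\delta$. Replace $\bar a$ by $1$, $R$ by $L$, and $z(a)$ by $z^\star$ throughout. With the stated probability, this changes the right side by at most
$$C\beta\big(\delta+m/n+|z_W-z^\star|_\infty\big)|\xi|^2\le\kappa|\xi|^2/4 .$$
The eigenvalues of the resulting form that differ from $1$ are eigenvalues of $I+\beta\hat K^{1/2}\nabla^2L(z^\star)\hat K^{1/2}$, where $\hat K$ is the empirical second moment of $\phi-z^\star$. The population version of this operator is at least $\kappa I$ by stability. By (C1) and Lemma 1, the empirical version is at least $\frac\kappa2I$. ∎

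### A.5 Proof of Theorem 2

For a bounded function $g$, define
$$\mathcal C(g)=\sup_\xi\Big\{2\int g\,d\xi-\mathcal H[\xi]\Big\},$$
where $\xi$ has mass zero. Define $\mathcal C_r$ from $\mathcal H_r$ in the same way.

Let $X=N^{-1/2}\sum_j(g(w_j)-\int g\,d\mu)$. Under $\mu^{\otimes N}$, the Hilbert-space central limit theorem applies jointly to $X$ and $Y=\sqrt N(z_W-z^\star)$. In the limit, the density of $\pi_N^L$ becomes proportional to $e^{-\beta\langle Y,\nabla^2L(z^\star)Y\rangle/2}$. The moment bound in the proof of Lemma 1 gives uniform integrability, also after multiplication by $e^X$.

This reweighting changes the Gaussian precision form from $\|\cdot\|_\mu^2$ to $\mathcal H$. So under $\pi_N^L$, the variable $X$ converges in law to $\mathcal N(0,\mathcal C(g))$.

Changing the prior to $\nu_N$ multiplies $\pi_N^L$ by $e^X/\mathbb Ee^X$. The distance between the two trained laws therefore tends to $\Psi(\mathcal C(g))$, where
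$$\Psi(v)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(\sqrt v,1)\big)$$
is strictly increasing. Likewise, the distance between the two retrained laws tends to $\Psi(p\,\mathcal C_r(g))$.

If $p>p^\star$, the inequality $p\mathcal H\preceq\mathcal H_r$ fails. Inversion reverses the order of coercive forms, and bounded functions are dense in $L^2$. Hence some bounded $g$ satisfies $p\,\mathcal C_r(g)>\mathcal C(g)$. A randomized map cannot increase total variation, so the triangle inequality proves (a).

The proof of Lemma 3 applies equally when two free energies differ by the linear term $N^{-1/2}\int g\,d\sigma$. Thus stability persists under $\nu_N$, and the capacity tends to $p^\star$. This justifies the remark after the theorem.

For (b), choose a set $\mathcal B$ with $p\,\mu_r(\mathcal B)>\mu(\mathcal B)$. By Lemma 1 and (C1), with probability tending to one, the trained network has $(\mu(\mathcal B)+o(1))N$ neurons in $\mathcal B$. The retrained network has $(p\,\mu_r(\mathcal B)+o(1))N$ of them. No subnetwork can supply that many. ∎

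### A.6 Proof of Proposition 2

Take $w\in\mathbb R$ and $\lambda=1/\beta$, so that $\nu=\mathcal N(0,1)$. Every example has loss $\ell(u)=\log(1+e^{-u})-\log2$. On $[-1,1]$ we have $-\ell'\in[0.268,0.732]$.

All retain examples share one activation $h_r$. It is smooth, even, nondecreasing in $|w|$, valued in $[0,1]$, and equal to $|w|/5$ for $1\le|w|\le4$. The forget activation $h_f$ is smooth, odd, bounded by $1$, and equal to $\operatorname{sign}(w)$ for $|w|\ge1$.

**Equilibria.** We have $\mu\propto e^{\alpha h_r+qh_f}\nu$ and $\mu_r\propto e^{\alpha_rh_r}\nu$, with $\alpha,\alpha_r\ge\beta/4$ and $q\in[0.268,0.732]$. Both measures give mass $O(e^{-\beta/20})$ to $\{|w|<2\}$. Hence the forget output is $\tanh q+o(1)>0.26$ under $\mu$. Under $\mu_r$ it is $0$ by symmetry. For $N\ge\beta^C$, Lemma 1 and (C1) transfer these averages to the finite networks, up to an error $o(1)$ with probability $1-o(1)$ as $\beta\to\infty$.

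**Capacity.** Let $\bar h(t)$ be the mean of $h_r$ under the law proportional to $e^{th_r}\nu$. The function $t+(n-1)\ell'(\bar h(t))$ has slope at least $1$ and vanishes at $\alpha_r$. At $\alpha$ it is $O(\beta e^{-\beta/20})$, since tilting by $h_f$ multiplies the law of $|w|$ by a constant outside $\{|w|<1\}$.

Thus $\alpha-\alpha_r=o(1)$ and $d\mu_r/d\mu\le5$. Also $\ell''\le1/4$, and $\ell''$ varies by a factor less than $2$ on $[-1,1]$. Together these bounds give $\mathcal H\le6\mathcal H_r$.

**Dynamics.** The forget term exerts no force on a neuron with $|w|\ge1$. The drift of a neuron is at least $1/40$ on $[1,2]$ and at least $-w/\beta$ on $[2,\infty)$.

Let $V(w)=e^{-\beta(w-1)/40}$. The Itô drift of $V$ is nonpositive on $[1,2]$ and at most $\beta e^{-\beta/40}$ on $[2,\infty)$. So a neuron that starts at $w\ge2$ reaches $1$ by time $T$ with probability at most $(1+\beta T)e^{-\beta/40}$. The same bound holds on the negative side.

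For $T=e^{\beta/80}$, Markov's inequality shows that with probability $1-o(1)$, at most $2\%$ of the neurons ever visit $[-1,1]$. All the other neurons keep their forget activations. The forget output therefore stays above $0.25-0.04>1/5$. ∎
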